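# Optimal Error Rates for Secure Distributed Learning with Finite-Precision Memberships

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully homomorphic encryption becomes affordable in distributed learning when each party trains alone and encrypts only a label and a membership value per query. The encrypted computation then does not grow with the size of an input. This paper determines how much training data that saving costs. For hypothesis classes of dual Littlestone dimension $d\ge2$, a fixed number of parties, and $N$ examples, the optimal worst-case error is $N^{-1/(d-1)}$ up to a logarithmic factor, whereas pooled data give $1/N$. Under arbitrary label noise, the optimal excess error is $N^{-1/2}+N^{-1/(d-1)}$, again up to logarithms. The maximum-membership rule attains both rates with $\lceil\log_2(d+2)\rceil$-bit memberships, using one setup round in the noisy case. No interactive randomized protocol improves the exponents unless its communication grows with the length of an input. With $K$ parties, the number of examples needed for error $\varepsilon$ is $(K/\varepsilon)^{\Theta(d)}$.

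## I. Introduction

Fully homomorphic encryption (FHE) lets a cloud evaluate a boolean circuit on data that it cannot read. In gate-by-gate schemes such as TFHE [2], the running time is governed by the number of gates. Kumar, Zhang, Fischer, and Freudenthaler [1] keep this number small as follows. Each party learns one membership function per class from its own data. For a query, it encrypts its best label and the corresponding membership, using 8 or 16 bits. The cloud selects the party with the largest membership. The size of this circuit is independent of the dimension of the input. The evidence for accuracy in [1] is experimental. Later studies [3], [4] give generalization bounds for related kernel models, relative to data-dependent hypothesis spaces and, in [3], under assumptions on how well each class model fits the other classes.

Learning theory has examined several neighbouring models. Goldberg [5] studied classifiers built from separately trained class scores and gave algorithms for particular concept classes. Predd, Kulkarni, and Poor [6] studied consistency when agents holding one example each answer a broadcast query. In distributed PAC learning [7]–[10], the parties reach the accuracy of pooled training by exchanging examples or hypotheses, and those messages grow with the length of an input. The lower bounds in that literature concern protocols that output an entire hypothesis or decide consistency. They do not determine the accuracy attainable when only one query must be answered.

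Two questions therefore remain:

1. How much accuracy is lost by making the encrypted computation independent of the input dimension?
2. Could more precision, another aggregation rule, or interaction recover the loss?

This paper answers both, without assumptions on the local distributions, by

1. constructing memberships with $d+2$ values whose maximum has error $\tilde O(N^{-1/(d-1)})$ for every class of dual Littlestone dimension at most $d$,
2. extending the construction to arbitrary label noise through one round of hashed messages,
3. proving that the resulting exponents are optimal among all protocols with bounded communication,
4. showing that the sample size needed by *each* party grows polynomially with the number of parties, and
5. showing that the precision of the memberships is optimal to within two bits.

Thus the aggregation rule of [1], supplied with suitable local models, has the best possible worst-case exponent. That exponent nevertheless exhibits a curse of dimensionality which is absent from pooled learning. To the author's knowledge, these rates are new.

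Several tools are borrowed. Reducing a rank by splitting is the idea behind Littlestone's algorithm [11]. Geometrically decreasing thresholds occur in stable regularity lemmas [13], [14]. Those lemmas partition one dataset, whereas here separately computed covers must work together. Enumerating relabelings to handle noise is standard [18]. The communication estimate is a discrepancy argument in the style of [15]. The main new ingredients are a hard instance in which one party's data contain a hidden, shifted copy of another party's structure, and a test that certifies agreement between local models using only equality checks.

Section II reviews the model and the required facts. Section III gives the learning algorithms and their guarantees. Section IV states the lower bounds. Section V combines them for secure distributed learning, and Section VI concludes. The longer proofs are in the appendices.

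## II. Review of Distributed Prediction and Rank

### A. Notations and Definitions

- $\mathcal Y$ is a countable input space, and $\mathcal H$ is a countable class of maps $\mathcal Y\to\{1,\dots,C\}$, with $C\ge2$. Countability only avoids questions of measurability.
- Party $k\in\{1,\dots,K\}$ holds $N_k$ independent examples from an arbitrary distribution $P_k$ on $\mathcal Y\times\{1,\dots,C\}$. The parties' samples are independent, and $N=\sum_kN_k$ is public.
- The error of a classifier $g$ is
$$\operatorname{err}(g)=\sum_k\frac{N_k}{N}P_k\{(y,c):g(y)\ne c\}.$$
- The problem is *realizable* if some $h\in\mathcal H$ has zero error. In the *agnostic* problem nothing is assumed, and the excess error is $\operatorname{err}(g)-\inf_{h\in\mathcal H}\operatorname{err}(h)$.
- A *source* is a pair $(k,c)$. Its dataset $\mathbf Y_c^k$ is the multiset of inputs that have label $c$ at party $k$. There are $J=KC$ sources. Points are counted with multiplicity.

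**Definition 1 (Maximum-Membership Rule [1]).** Each source learns a function $\mu_c^k:\mathcal Y\to[0,1]$ from its own dataset. The global classifier is
$$g(y)=\arg\max_c\ \max_k\ \mu_c^k(y),\tag{1}$$
with ties resolved in favour of the smallest label.

**Definition 2 (Dimension-Free Protocol).** In a *$b$-bit protocol*, the parties and the cloud see the query and a shared random string. The parties write on a common board in any number of rounds. They write at most $b$ bits in total, including all bits written during training. The predicted label is a function of the board, the query, and the random string. A protocol is *dimension-free* if it is a $b$-bit protocol for some finite $b$.

The budget $b$ may depend arbitrarily on $\mathcal H$, $K$, and the sample sizes. It must suffice for all inputs in $\mathcal Y$, however long their descriptions are.

### B. Rank and Cells

A *test* is a set $h^{-1}(c)$ with $h\in\mathcal H$, or the complement of such a set.

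**Definition 3 (Rank).** The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $s\ge0$, a set $A\subseteq\mathcal Y$ has rank at least $s+1$ if, for some test $T$, both $A\cap T$ and $A\setminus T$ have rank at least $s$. The rank of $\mathcal H$ is the rank of $\mathcal Y$.

This is the dual Littlestone dimension of the family of tests. For $C=2$, it is finite exactly when the Littlestone dimension is finite, and hence exactly when the class is learnable with approximate differential privacy [12].

Throughout, $d\ge2$ is an upper bound on the rank, and $v\ge1$ is an upper bound on the VC dimension of the tests. One can take $v<2^{d+1}$, since a shattered set of $2^{d+1}$ points has rank $d+1$.

**Definition 4 (Cells and Atoms).** For $0\le\ell\le d+1$, a *cell of level $\ell$* is an intersection of $\ell$ tests that has rank at most $d-\ell$. These cells form the family $\mathcal A_\ell$, with $\mathcal A_0=\{\mathcal Y\}$. An *atom* is a maximal set of inputs that no test separates.

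Every cell is a union of atoms. A nonempty cell of level $d$ is one atom, and a cell of level $d+1$ is empty. For $A\in\mathcal A_\ell$, $\ell\le d$, and any test $T$, Definition 3 gives
$$A\cap T\in\mathcal A_{\ell+1}\quad\text{or}\quad A\setminus T\in\mathcal A_{\ell+1}.\tag{2}$$

**Definition 5 (Hyperplane Classes).** For a prime $p$, the class $\mathcal H_{p,d}$ consists of the maps $\mathbb F_p^d\to\{1,2\}$ that assign one label to an affine hyperplane and the other label to its complement. The class $\mathcal H_d$ is defined on the disjoint union of the spaces $\mathbb F_p^d$ over all primes. It consists of all these maps, each extended by the label that it takes off its hyperplane.

By induction, an affine subspace of dimension $s$ has rank at most $s$. Every test therefore has a side of rank at most $d-1$, so both classes have rank at most $d$.

### C. Uniform Convergence

By Sauer's lemma, the tests have at most $(n+1)^v$ traces on $n$ points. We also use two classical inequalities [16], [17].

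Let a countable family of sets have at most $\Pi$ traces on any $2n$ points. Let $\#F$ count the members of an independent $n$-sample from $P$ that lie in $F$. For $s>0$, each of the following holds for all $F$ in the family with probability at least $1-4\Pi e^{-s}$:
$$nP(F)\le2\,\#F+4s,\tag{3}$$
$$|nP(F)-\#F|\le\sqrt{8ns}.\tag{4}$$

## III. Learning of Finite-Precision Memberships

### A. Local Learning Algorithm

For a confidence parameter $\delta\in(0,1)$, put
$$t=\left\lceil64\left(vd\ln(2N+1)+\ln\frac{2J}{\delta}\right)\right\rceil,\qquad \eta=\left(\frac{Jt}{N}\right)^{1/(d-1)}.$$
Assume $\eta\le1/2$, since otherwise the error bounds below are trivial. Define thresholds
$$t_\ell=t\,\eta^{\ell-d}\quad(1\le\ell\le d),\qquad t_{d+1}=0.$$
They decrease from $t_1=N/J$ to $t_d=t$.

A local model is a list of *claims* $(A,\ell)$ with $A\in\mathcal A_\ell$. All choices below follow a fixed ordering of the cells.

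**Algorithm 1. Learning a membership from a dataset $\mathbf Y$**

1. If $\mathbf Y$ is nonempty, choose a cell of the largest possible level that contains all of $\mathbf Y$. Record it as the *root claim*.
2. Set $\mathbf R=\mathbf Y$.
3. For $\ell=d,d-1,\dots,2$, repeat the following while it is possible. Choose $A\in\mathcal A_\ell$ containing more than $t_\ell$ points of $\mathbf R$, record the *greedy claim* $(A,\ell)$, and delete those points from $\mathbf R$.
4. Return $\mu(y)=(1+\ell)/(d+1)$, where $\ell$ is the largest level of a claim containing $y$. If no claim contains $y$, set $\mu(y)=0$.

The membership takes at most $d+2$ values. For $1\le\ell\le d$, let $\mathbf Y[\ell]$ consist of the points of $\mathbf Y$ that lie in no greedy claim of level above $\ell$. The stopping rule ensures that
$$\text{each cell of level }\ell+1\text{ contains at most }t_{\ell+1}\text{ points of }\mathbf Y[\ell].\tag{5}$$

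The construction rests on a simple observation. In a realizable problem, the inputs that a claim labels incorrectly form one cell of the next level. A source with many points in that cell overrides the claim, although it never sees the claim.

### B. Conflicts Between Local Models

**Definition 6 (Types and Conflicts).** The *type* of $A\in\mathcal A_\ell$ is
$$\tau_\ell(A)=\{\text{tests }T:A\setminus T\in\mathcal A_{\ell+1}\}.$$
For $1\le\ell\le d$, the *level-$\ell$ list* of a source consists of the types of all cells in $\mathcal A_\ell$ that contain more than $2t_{\ell+1}$ points of its $\mathbf Y[\ell]$.

Two sources with different labels *conflict* if either

- both have root claims of level $0$, or
- one has a claim $(A,\ell)$, with $\ell\ge1$, whose type is on the other's level-$\ell$ list.

**Result 1 (Structure).**

1. Every list has at most $(N+1)^{vd}$ members.
2. If all training labels agree with a single $h\in\mathcal H$, no two sources conflict.

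*Proof.* See Appendix A. ∎

The absence of conflicts remains useful when the parties label their data by different hypotheses.

**Result 2 (Conflict-Free Models Generalize).** With probability at least $1-\delta/4$, the following holds for all $h_1,\dots,h_K\in\mathcal H$. Suppose that party $k$ relabels its inputs by $h_k$, every source runs Algorithm 1, and no two sources conflict. Then the classifier (1) satisfies
$$\sum_k\frac{N_k}{N}P_k\{g(y)\ne h_k(y)\}\le8(d+1)J\eta.$$

*Proof.* See Appendix B. ∎

### C. Learning Under Label Noise

Conflicts depend only on root levels and on equalities between types. The cloud can therefore detect them from hashes.

**Algorithm 2. One setup round for noisy labels**

1. Each party enumerates the labelings of its inputs by members of $\mathcal H$. For each labeling, it runs Algorithm 1 on every class.
2. For each labeling, it sends the number of changed labels, the root levels, and hashes of the types of its claims and of the types on its lists. The hash function comes from the shared random string.
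3. The cloud selects one labeling per party so that the messages show no conflict and the total number of changed labels is smallest. If no such selection exists, it selects arbitrarily.
4. The parties keep the selected models and answer queries by (1).

**Result 3 (Upper Bounds).** Let $\mathcal H$ have rank at most $d$. For arbitrary local distributions, each of the following holds with probability at least $1-\delta$.

1. In the realizable problem, Algorithm 1 and rule (1) give
$$\operatorname{err}(g)\le8(d+1)J\left(\frac{Jt}{N}\right)^{1/(d-1)}.$$
This requires neither randomness nor communication during training.
2. In the agnostic problem, Algorithm 2 gives
$$\operatorname{err}(g)\le\inf_{h\in\mathcal H}\operatorname{err}(h)+6\left(\frac{Jt}{N}\right)^{1/2}+8(d+1)J\left(\frac{Jt}{N}\right)^{1/(d-1)}.$$
Each party sends $N^{O(v(C+d))}\log(J/\delta)$ bits once.

In both cases, a party sends one label and $\lceil\log_2(d+2)\rceil$ membership bits per query.

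*Proof.* See Appendix C. ∎

## IV. Lower Bounds

### A. Accuracy and Scalability

The next result applies to every protocol of Definition 2, whatever its local models and aggregation rule.

**Result 4 (Lower Bounds for All Protocols).** Let $K$ be even, and let each party hold $n\ge1$ examples. Suppose that the prime $p$ and the budget $b$ satisfy
$$p\ge80n(4K)^d,\qquad b\le\log_2p-2\log_2(4K).$$
For every $b$-bit protocol:

1. If $K=2$, some problem realizable by $\mathcal H_{p,d}$ forces expected error at least
$$\frac1{64}\,n^{-1/(d-1)}.$$
2. If $d\ge6$, some problem realizable by $\mathcal H_{p,d}$ forces expected error at least
$$\min\left\{\frac1{16},\ \frac K{128}\,n^{-1/(\lfloor d/3\rfloor-1)}\right\}.$$

In both cases, each party holds examples of only one class.

*Proof.* See Appendix D. ∎

The case $K=2$, $d=3$ illustrates the construction. Each party has a plane containing $Q$ lines, with $Q$ support points on each line. One party, called *inner*, has the intersection of the two planes as one of its lines. Its support points on that line are the crossings with the other party's lines.

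When $n$ is well below $Q^2$, such a crossing is usually absent from the training data. Each party then sees a new point on one of its own lines. The correct label is that of the inner party. Identifying that party requires an incidence test, which costs about $\log_2p$ bits. These queries have total probability of order $1/Q$.

Communication of order $\log p$ removes the obstruction. Using $O(Kd^2\log p)$ bits, the parties can publish affine bases of their classes and find a class whose pooled span contains no example of the other class. By (3), classifying according to that span has expected error $O(Kd\log N/N)$.

### B. Precision

**Result 5 (Necessary Precision).** Let two parties hold $n$ examples each, and let $p>2dn$. Suppose that rule (1), possibly with randomized memberships, has expected error at most $1/(4d)$ on every problem realizable by $\mathcal H_{p,d}$. Then the memberships must take at least $\lfloor d/2\rfloor+1$ values.

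*Proof.* See Appendix E. ∎

## V. Secure Distributed Learning

### A. Homomorphic Evaluation

The memberships of Section III can be used in the architecture of [1]. Each party encrypts its best label and its membership, and the cloud computes (1) with $O(K\log(Cd))$ binary gates. The selection in Algorithm 2 is also a fixed circuit. That circuit is large, but it is evaluated once and its size does not depend on $\mathcal Y$. The security assumptions remain those of the underlying FHE deployment.

Conversely, a homomorphically evaluated circuit with $b$ encrypted input bits computes a function of those bits and of public information. It therefore defines a $b$-bit protocol, and Result 4 applies to it.

### B. Optimal Rates

Let $\mathcal E_{\rm re}(\mathcal H,N)$ be the infimum, over dimension-free protocols, of the worst-case expected error on realizable problems. Here the split $N=N_1+\dots+N_K$ is the least favourable one. Define $\mathcal E_{\rm ag}(\mathcal H,N)$ in the same way for the agnostic excess error.

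**Result 6 (Minimax Rates).** Fix $d,K,C\ge2$, and let $N\to\infty$ through even values. With suprema taken over classes of rank at most $d$,
$$\sup_{\mathcal H}\mathcal E_{\rm re}(\mathcal H,N)=\tilde\Theta\!\left(N^{-1/(d-1)}\right),$$
$$\sup_{\mathcal H}\mathcal E_{\rm ag}(\mathcal H,N)=\tilde\Theta\!\left(N^{-1/2}+N^{-1/(d-1)}\right).$$
The notation hides powers of $\log N$. The single class $\mathcal H_d$ witnesses both lower bounds.

*Proof.* For the upper bounds, use Result 3 with $\delta=1/N$ and $v<2^{d+1}$.

For the lower bounds, give $N/2$ examples to each of two parties. Any finite $b$ satisfies the hypothesis of Result 4 for a sufficiently large prime, and $\mathcal H_d$ contains the corresponding problem. The additional agnostic term is the classical cost of distinguishing label probabilities $\frac12\pm\Theta(N^{-1/2})$ at one input. That cost applies even to pooled data. ∎

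The results have the following consequences.

- In the realizable problem, dimension-free computation loses a power of $N$ in the worst case as soon as $d\ge3$.
- In the agnostic problem, it preserves the pooled exponent $1/2$ for $d\le3$ and loses it in the worst case for $d\ge4$.
- For fixed $d$ and $C$, realizable error $\varepsilon$ is attainable with $\tilde O(K^d\varepsilon^{-(d-1)})$ examples in total. For $d\ge6$, even $K$, and $\varepsilon<1/16$, equally sized parties can need $(K/(128\varepsilon))^{\lfloor d/3\rfloor-1}$ examples *each*. The circuit grows linearly with $K$, while the data requirement grows as $K^{\Theta(d)}$.
- About $\log_2d$ membership bits are necessary in the worst case. They suffice for the optimal exponent, and no larger dimension-free budget improves it.

## VI. Concluding Remarks

Keeping the encrypted computation independent of the input dimension has an exact worst-case price in the exponent of the error: the realizable rate changes from $1/N$ to $N^{-1/(d-1)}$. The maximum-membership rule attains this rate with very few bits, and no protocol with bounded communication has a better exponent.

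The upper bounds concern the memberships constructed here, not the autoencoders of [1]. They require finite rank, and finding the required cells need not be computationally efficient. The lower bounds are worst-case statements, so particular classes may admit faster rates.

Three quantitative questions remain open: whether the logarithmic factors can be removed, whether the setup message can be shortened substantially, and where the exponent of $K$ lies between $\lfloor d/3\rfloor$ and $d$.

## Appendix A: Proof of Result 1

*Part 1.* Suppose that $B,B'\in\mathcal A_\ell$ have different types, say $T\in\tau_\ell(B)\setminus\tau_\ell(B')$. Then $B\setminus T\in\mathcal A_{\ell+1}$, and (2) gives $B'\cap T\in\mathcal A_{\ell+1}$. These two cells cover $B\cap B'$. By (5), $B\cap B'$ contains at most $2t_{\ell+1}$ points of $\mathbf Y[\ell]$.

Consequently, the type of a cell containing more than $2t_{\ell+1}$ such points is determined by its trace on $\mathbf Y[\ell]$. There are at most $(N+1)^{vd}$ traces.

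*Part 2.* Let $(A,\ell)$ be a claim of a source with label $c$, and put $T=h^{-1}(c)$. All data of this source lie in $T$. We first check that $A\cap T\notin\mathcal A_{\ell+1}$.

- For a root claim, this follows from the maximality of $\ell$.
- For a greedy claim, $A\cap T$ contains more than $t_\ell\ge t_{\ell+1}$ points of $\mathbf Y[\ell]$, so it follows from (5).

By (2), $T\in\tau_\ell(A)$.

Now consider a source with another label. Its dataset $\mathbf Y'$ lies outside $T$. If $\ell=0$, the level-$1$ cell $\mathcal Y\setminus T$ contains $\mathbf Y'$, so this source has no root claim of level $0$.

If $\ell\ge1$ and $\tau_\ell(B)=\tau_\ell(A)$, then all points of $\mathbf Y'[\ell]$ in $B$ lie in $B\setminus T\in\mathcal A_{\ell+1}$. There are at most $t_{\ell+1}$ of them by (5). Hence $\tau_\ell(A)$ is not on this source's list. ∎

## Appendix B: Proof of Result 2

We also write $P_k$ for its marginal on $\mathcal Y$. Note that $\eta N\ge Jt$.

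*Part 1: Locating the errors.* Fix a conflict-free relabeling and a source $(k,c)$, and let $T=h_k^{-1}(c)$. Call a claim *opposing* if its source has a label different from $c$. Define the following sets.

- $R$ is the root cell of $(k,c)$, or the empty set if its dataset is empty.
- $U$ is the union of its greedy claims of level $d$. Thus $U\subseteq R$.
- $O_\ell$ is the union of its greedy claims of levels $\ell+1,\dots,d-1$.
- $V$ is the union of the opposing claims of level $d$.

Put
$$G=T\cap\Big((\mathcal Y\setminus R)\ \cup\bigcup_{\substack{(A,\ell)\text{ opposing}\\1\le\ell\le d-1}}(A\setminus O_\ell)\Big).$$

Suppose that $y\in T$ and $g(y)\ne c$. If $y\notin R$, then $y\in G\setminus U$. Otherwise, some opposing claim $(A,\ell)$ contains $y$, and no claim of $(k,c)$ of higher level contains $y$. The case $\ell=0$ would give two root claims of level $0$, which is a conflict. Therefore
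$$T\cap\{g\ne c\}\subseteq(G\setminus U)\cup(V\cap T).\tag{6}$$

*Part 2: Counting training points.* For $1\le\ell\le d$, all sources together have at most $J+N/t_\ell\le2N/t_\ell$ claims of level $\ell$. An opposing claim of level $\ell$ contains at most $2t_{\ell+1}$ points of $\mathbf Y_c^k[\ell]$, since otherwise its type would be on the list of $(k,c)$.

Every training point of party $k$ in $T$ lies in $R$. Hence the number of its training points in $G\setminus U$ is at most
$$\sum_{\ell=1}^{d-1}\frac{2N}{t_\ell}\,2t_{\ell+1}=4(d-1)\eta N.\tag{7}$$
Since $t_{d+1}=0$, none of its training points lies in $V\cap T$.

*Part 3: The probability of $G\setminus U$.* The set $U$ may contain too many atoms for a direct application of (3), so we treat atoms separately. Call an atom $a$ *heavy* if $\lambda_a:=N_kP_k(a)\ge t/8$, and *light* otherwise.

There are at most $N$ heavy atoms. By the Chernoff bound, except with probability $Ne^{-t/64}$, each contains at least $\lambda_a/2$ points of party $k$.

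A light atom contains more than $t$ such points with probability at most
$$\frac{\lambda_a^{t+1}}{(t+1)!}\le\lambda_a(e/8)^t\le\lambda_ae^{-t}.$$
Thus, except with probability $Ne^{-t}$, the set $U$ consists of heavy atoms for every relabeling.

The set $G$ is specified by one test and at most
$$J+\sum_{\ell=2}^{d-1}\frac N{t_\ell}=\sum_{\ell=1}^{d-1}\frac N{t_\ell}\le\frac{2\eta N}{t}$$
cells. Each cell has a level and one of three roles: own root, own greedy, or opposing. On $2N$ points, the test has at most $e^{t/2}$ traces. Each position in the list of cells, possibly unused, has at most $4(d+1)(2N+1)^{vd}\le e^{t/2}$ possibilities. Hence all possible sets $G$ belong to a fixed family with at most $e^{2\eta N}$ traces.

Intersect this family with the union of the light atoms, and apply (3) with $s=3\eta N$. The failure probability is at most $4e^{-t}$.

The set $G\setminus U$ is the light part of $G$ together with some whole heavy atoms. Combining the two estimates with (7) gives
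$$N_kP_k(G\setminus U)\le8(d-1)\eta N+12\eta N.\tag{8}$$

*Part 4: The probability of $V\cap T$.* An opposing level-$d$ claim of party $k$ itself is an atom on which $h_k\ne c$. It does not meet $T$.

Now condition on the data of all other parties. Under any relabeling, the dataset of a source at party $k'$ is the trace of a test on that party's inputs. The union $V'$ of the level-$d$ claims of one such source therefore ranges over at most $K(N+1)^v$ fixed sets.

The sets $V'\cap T$, with $T$ any test, have at most $K(2N+1)^{2v}$ traces. Apply (3) with $s=t$. Except with probability $4K(2N+1)^{2v}e^{-t}$, each such set that contains no point of party $k$ satisfies $N_kP_k(V'\cap T)\le4t$. By Part 2,
$$N_kP_k(V\cap T)\le4Jt\le4\eta N.\tag{9}$$

The exceptional events do not depend on the relabeling or on $c$. By the choice of $t$, their probabilities sum over all parties to at most $\delta/4$. Adding (8) and (9), using (6), and summing over the $J$ sources completes the proof. ∎

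## Appendix C: Proof of Result 3

For the realizable problem, take every $h_k$ equal to the target hypothesis and apply Results 1 and 2.

For the agnostic problem, each party has at most $(N+1)^{vC}$ labelings. By Result 1, the messages contain at most $M=KN^{O(v(C+d))}$ types in total. Assign independent random hashes of $\lceil\log_2(2M^2/\delta)\rceil$ bits to distinct types. With probability at least $1-\delta/4$, there is no collision, and the cloud detects conflicts exactly. This also gives the stated message length.

Apply (4), with $s=Ct$, to the error sets of the hypotheses at each party. These sets have at most $(2N+1)^{vC}$ traces. With probability at least $1-\delta/4$, at every party $k$ and for every hypothesis, the number of training errors differs from its expectation by at most $\sqrt{8N_kCt}$. By the Cauchy–Schwarz inequality, these deviations sum to at most $\sqrt{8JtN}$.

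Let $h_1,\dots,h_K$ induce the selected labelings. For any $h\in\mathcal H$, the selection $(h,\dots,h)$ is conflict-free by Result 1. The cloud's selection changes no more labels than this one, so
$$\sum_k\frac{N_k}{N}P_k\{h_k(y)\ne c\}\le\operatorname{err}(h)+2\sqrt{8Jt/N}.$$
Adding the bound of Result 2 and using $2\sqrt8<6$ proves the claim. ∎

## Appendix D: Proof of Result 4

*Part 1: A masking lemma.* Let $a_1,\dots,a_s,z$ be independent uniform vectors in $\mathbb F_p^d$. Suppose that

- $Z$ is determined by $a=(a_1,\dots,a_s)$ and its own independent randomness, and
- $Z'$ is determined by $z$, the cosets $a_i+\mathbb F_pz$, and its own independent randomness.

Run a deterministic $b$-bit two-party protocol on $(Z,Z')$. We claim that replacing the inputs by independent inputs with the same marginals changes the law of the transcript by at most
$$\tfrac12\sqrt{2^b/p}\tag{10}$$
in total variation.

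Let $\Pr(Z\in A)=\alpha$ and $\Pr(Z'\in B)=\beta$. The function $f(a)=\Pr(Z\in A\mid a)-\alpha$ has mean zero and satisfies $\mathbb Ef^2\le\alpha$. Expand it in the additive characters indexed by $\xi=(\xi_1,\dots,\xi_s)$.

Averaging over the cosets preserves a character if $\langle\xi_i,z\rangle=0$ for all $i$, and annihilates it otherwise. A nontrivial character is preserved with probability at most $1/p$ over $z$. By Parseval's identity, $\bar f=\mathbb E[f\mid z,\text{cosets}]$ satisfies $\mathbb E\bar f^{\,2}\le\alpha/p$. Therefore
$$|\Pr(Z\in A,Z'\in B)-\alpha\beta|=|\mathbb E[\bar f\,\mathbf 1_{Z'\in B}]|\le\sqrt{\alpha\beta/p}.$$

The transcripts partition the input pairs into at most $2^b$ rectangles, whose values $\alpha\beta$ sum to $1$. Summing over the rectangles and applying the Cauchy–Schwarz inequality proves (10).

*Part 2: A random instance.* Write $K=2\kappa$. Take $m=1$ for the first statement and $m=3$ for the second, and put $L=\lfloor d/m\rfloor\ge2$. By restricting to a coordinate subspace, we may assume $d=mL$. Set
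$$Q=\max\{\kappa,\lceil(4n)^{1/(L-1)}\rceil\},\qquad\Lambda=Q^{L-1}.$$
Then $\Lambda\ge4n$ and $Q\le\max\{\kappa,4n^{1/(L-1)}\}$. The hypothesis on $p$ gives $p\ge80K\Lambda$.

Each party has a complete $Q$-ary tree with $L$ levels, and hence $\Lambda$ leaves. Each node carries $m$ equations of the form $\langle a,y\rangle=e$. The *point* of a leaf is the solution of the $d$ equations on its path from the root. If there is no unique solution, the point is the origin. The party's distribution chooses a uniform leaf and returns its point.

Divide the parties into two sides of size $\kappa$, with labels $1$ and $2$. A fair coin declares one side *inner* and the other *outer*. Choose the equations as follows.

1. All equations of the outer parties are independent and uniform.
2. All inner parties share their first root equation $r$, which is uniform and independent of the outer equations.
3. In each inner tree and for each $j\le\kappa$, the subtree at the $j$th child of the root copies the top $L-1$ levels of the $j$th outer tree.
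4. All remaining equations are independent and uniform.

Call the instance *regular* if every leaf has a unique solution and no outer point satisfies $r$. A regular instance is realized by the hyperplane of $r$.

A random $d\times d$ matrix is singular with probability at most $1/(p-1)\le2/p$. Each outer point satisfies $r$ with probability $1/p$. Hence the instance is irregular with probability at most $3K\Lambda/p$.

*Part 3: Centering at the query.* Fix party $i$ on side $1$ and party $j$ on side $2$, and call them the *owners*. Fix which side is inner. Let the query be the point of a fixed leaf $w$ in the branch that the inner owner copies from the outer owner.

The leaf $w$ copies a node at level $L-1$ of the outer owner's tree. Let $w^*$ be the first child of that node. Condition on the event that the inner owner never samples $w$ and the outer owner never samples $w^*$. This event is independent of the equations and has probability
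$$\gamma=(1-1/\Lambda)^{2n}\ge1/2.$$

Define the *centered model* as follows. Draw the query $x$ uniformly. Give each distinct equation the form
$$\langle a,y-x\rangle=e,$$
with independent uniform vectors $a$. Set $e=0$ for the $d$ equations on the path to $w$, and $e=1$ for all other equations. Equations are shared and copied as before.

The two models are close. When the $d$ path vectors are linearly independent, choosing their right-hand sides uniformly is equivalent to choosing their solution $x$ uniformly. Every other equation, written relative to $x$, has a uniform right-hand side independent of its vector. That side is nonzero with probability $1-1/p$. Dividing by it leaves the vector uniform and the solution set unchanged.

There are at most $6K\Lambda$ equations. The laws of the datasets and query in the two models therefore differ by at most $7K\Lambda/p$. Together with the probability of irregularity, this is at most $1/8$.

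*Part 4: Decoupling the parties.* Work in the centered model, and fix $x$ and the shared random string. We apply Part 1 to one party against all the others.

For an outer party, let $a_1,\dots,a_s$ be the vectors of its equations, and let $z$ be the vector of $r$. Its equations occur elsewhere only in inner trees. There they are always combined with $\langle z,y-x\rangle=0$. The other datasets thus depend on its vectors only through their cosets modulo $z$, and Part 1 applies.

An inner party that is not an owner exists only when $m=3$. Its second and third root equations are private, and both have right-hand side $1$. Replace the second by their difference. The new equation is $\langle z,y-x\rangle=0$, where $z$ is uniform and independent of all remaining vectors. This party's dataset depends on the vectors of $r$ and of the outer equations only modulo $z$. No other dataset involves $z$. Part 1 applies again, with this party holding $Z'$.

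Replace the datasets of these $K-1$ parties, one at a time, by independent copies. Copies already introduced count as additional independent randomness. At the end, all $K$ datasets are independent given $x$. The output law has changed by at most
$$\frac{K-1}{2}\sqrt{2^b/p}\le\frac18.$$

*Part 5: The marginals do not reveal the inner side.* Within any one tree, the vectors of the centered model are independent and uniform.

For an owner, the right-hand sides are $0$ at the nodes above its excluded leaf and $1$ at all nodes off the path to that leaf. The equations at the excluded leaf do not affect its dataset. By symmetry of the tree, the law of this dataset given $x$ does not depend on which leaf is excluded or on whether the owner is inner.

For a non-owner, the last root equation has right-hand side $1$. Subtract multiples of it to make every other right-hand side in that tree $0$. This preserves all leaf points and leaves the vectors independent and uniform. The law of this dataset given $x$ is therefore also the same in both cases.

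Thus the product law obtained in Part 4 depends only on the pair $(i,j)$. Let $\alpha_{ij}$ be the probability that the protocol outputs label $1$ under this law.

*Part 6: The error.* Under the conditioning of Part 3, consider the event that the instance is regular and the query is misclassified. Parts 3–5 show that its probability is at least

- $1-\alpha_{ij}-1/4$ when side $1$ is inner, and
- $\alpha_{ij}-1/4$ when side $2$ is inner.

The average of these bounds is $1/4$.

There are $\kappa^2$ pairs of owners, and each copied branch has test probability $1/(KQ)$. Hence
$$\mathbb E[\operatorname{err}\cdot\mathbf 1_{\rm regular}]\ge\frac{\kappa^2}{KQ}\cdot\frac\gamma4\ge\frac{\kappa}{16Q}.$$
Some regular instance has at least this expected error. Substituting $Q\le\max\{\kappa,4n^{1/(L-1)}\}$ gives both statements. ∎

## Appendix E: Proof of Result 5

Draw a chain
$$\mathbb F_p^d=W_0\supset W_1\supset\dots\supset W_d=\{x\},$$
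where each $W_{s+1}$ is a uniform affine hyperplane of $W_s$. Given $W_s$ and $W_{s+1}$, the point $x$ is uniform on $W_{s+1}$.

For each $s$, draw $n$ uniform points from $W_s$. Assign this dataset to party $1$ with label $1$ if $s$ is even, and to party $2$ with label $2$ otherwise. Let $F_s$ be the resulting score $\max_k\mu_c^k(x)$ of that label, using the same shared random string for every $s$. The other party has no examples of this label, so $F_s$ does not depend on its data.

The problem in which one label is uniform on $W_{s+1}$ and the other is uniform on $W_s\setminus W_{s+1}$ is realizable. Sampling the latter class from all of $W_s$ changes the law of the data by at most $n/p$. Therefore $F_{s+1}$ loses to $F_s$ under (1) with probability at most
$$\frac1{2d}+\frac np<\frac1d.$$

With positive probability, $F_{s+1}$ wins all $d$ comparisons. Then $F_0\le F_1\le\dots\le F_d$. Ties favour a fixed label, so every second inequality is strict. The scores thus take at least $\lfloor d/2\rfloor+1$ values. ∎
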